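\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\epsilon}

\title{Exact Orders of Approximation by Finite Mixtures\\ of Heavy-Tailed Density Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite location-scale mixtures of a fixed kernel can approximate any probability density function (pdf). We determine how fast they do so, for every individual pdf on $\R^n$, when the kernel is smooth and has polynomial tails of index $\theta$. Examples are the Student-$t$ and skew-$t$ kernels with $\theta$ degrees of freedom. In total variation and in Hellinger distance, the exact order of convergence is the threshold of convergence of an explicit series. Nothing is assumed about the approximand. Under a mild integrability condition, the result extends to the Kullback--Leibler divergence. The series combines Besov smoothness with a Muckenhoupt-type measure of the depth of the valleys of the approximand, and it depends on the kernel only through $\theta$. It follows that $m$-component $t$ mixtures have the same order as normal mixtures up to the rate $m^{-\theta/n}$. Faster orders require a negative power of the approximand to be locally integrable. The reciprocal of the order is always a convex function of $1/\theta$.
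\end{abstract}

\section{Introduction}

Fix $n\in\mathbb{N}$. A probability density function (pdf) is a measurable $f:\R^n\to[0,\infty)$ whose integral is one. Given a pdf $g$, called the kernel, write $g_\sigma(x)=\sigma^{-n}g(x/\sigma)$. The $m$-component location-scale mixtures of $g$ form the class
\[
\cM_m^g=\Big\{\sum_{i=1}^m c_i\,g_{\sigma_i}(\cdot-\mu_i):\ \mu_i\in\R^n,\ \sigma_i>0,\ c_i\ge0,\ \sum_{i=1}^m c_i=1\Big\}.
\]
We denote the standard normal pdf by $\phi$.

According to a folk theorem, these classes approximate every pdf as $m\to\infty$. Precise versions were given in \cite{ZM} and, for $g=\phi$, in \cite{Bach}. Much applied work uses heavy-tailed kernels, such as the Student-$t$ pdf \cite{PM} and its skew variants \cite{AC}. With such kernels in mind, Nguyen, Nguyen, Chamroukhi and McLachlan \cite{NNCM} proved the folk theorem in several modes for general $g$. Their $\cL_1$ result concerns the class $\cV$ of continuous functions that are $O(|x|^{-n-\theta})$ at infinity, for some $\theta>0$.

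\begin{thm}[Nguyen et al., 2020, Thm. 5(f)]\label{t1}
Let $g\in\cV$ be a pdf. Every continuous pdf $f$ satisfies $\inf_{h\in\cM_m^g}\|f-h\|_1\to0$ as $m\to\infty$.
\end{thm}

The conditions on $f$ and $g$ were removed in \cite{NCNM}. Qualitative results for the Kullback--Leibler divergence $\mathrm{KL}(f,h)=\int f\log(f/h)$, with normal kernels, appear in \cite{NKL}. Such statements do not say how many components a given $f$ requires, or whether the choice of kernel matters. For general kernels, the following rate is available, together with $\cL_p$ analogues for $1<p<\infty$.

\begin{thm}[Nguyen, Nguyen, Westerhout and Guo \cite{NNWG}, Cor. 5]\label{t2}
Let $0<s\le1$ and let $g\in\cL_2$ be a pdf with a finite moment of order $s$. If the pdf $f$ belongs to the Sobolev space $W^{s,2}$, then $\inf_{h\in\cM_m^g}\|f-h\|_2=O(m^{-s/(2s+n)})$.
\end{thm}

Higher orders are obtained in \cite{KRV,STG} for normal and exponential-power kernels, under smoothness and tail conditions on $f$ or $\log f$. Matching bounds for approximands that are themselves normal location mixtures are given in \cite{MWY}.

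More is known if the weights may take either sign. The rate of $m$-term wavelet approximation is characterized by Besov spaces \cite{DJP,DeV}, and the direct half of that characterization carries over to the normal kernel.

\begin{thm}[Hangelbroek and Ron \cite{HR}, Thm. 9, in $\cL_1$]\label{t3}
Let $s>0$ and $\tau=n/(n+s)$. Every $f$ in the Besov space $B^s_{\tau,\tau}$ is within $\cL_1$ distance $O(m^{-s/n})$ of a linear combination of $m$ functions $\phi_{\sigma_i}(\cdot-\mu_i)$.
\end{thm}

Other kernels are treated in \cite{HL}, and sharp signed rates for piecewise analytic functions of one variable are found in \cite{Dar}. Signed weights can cancel the tails of a kernel. Mixture weights cannot: each heavy-tailed component leaks mass into every region where $f$ is small, however distant. The mixture problem is therefore not local, and smoothness alone does not decide it.

In this article we solve the problem for smooth kernels with polynomial tails. We give a formula for the exact order of approximation of an arbitrary pdf, in which the exponent $\theta$ from the definition of $\cV$ is the only feature of the kernel that appears. We know of no earlier necessary and sufficient condition for such kernels, even when $n=1$.

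Section \ref{s2} states the main theorem and proves its parts in turn. Section \ref{s3} contains examples and comments. Standard auxiliary results, and the origins of the techniques that we borrow, are collected in the Appendix.

\section{Main result}\label{s2}

Let $\langle x\rangle=(1+|x|^2)^{1/2}$. For $\theta>0$, define
\begin{align*}
\cV_\theta&=\{\text{smooth pdfs } g:\ |\partial^\gamma g(x)|\le C_\gamma\langle x\rangle^{-n-\theta-|\gamma|}\text{ for every multi-index }\gamma\},\\
\cT_\theta&=\{g\in\cV_\theta:\ g(x)\ge c\langle x\rangle^{-n-\theta}\text{ for some }c>0\}.
\end{align*}
The class $\cT_\theta$ contains the Student-$t$ pdf with $\theta$ degrees of freedom and the corresponding skew-$t$ pdfs of \cite{AC}. The class $\cV_\theta$ contains $\phi$, and it contains $\cT_{\theta'}$ for every $\theta'\ge\theta$.

Throughout, $p\in\{1,2\}$ is fixed and
\[
D_p(f,h)=\int|f^{1/p}-h^{1/p}|^p .
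\]
Thus $D_1$ is the $\cL_1$ distance and $D_2$ is the squared Hellinger distance. Note that $D_p^{1/p}$ is a metric and that $D_2\le D_1$. The \emph{order of approximation} of $f$ by mixtures of $g$ is
\[
S^g(f)=\sup\Big\{s\ge0:\ \inf_{h\in\cM_m^g}D_p(f,h)=O(m^{-s/n})\Big\}\in[0,\infty].
\]

The letters $Q,R,S$ denote dyadic cubes $2^j(z+[0,1)^n)$, where $j\in\mathbb{Z}$ and $z\in\mathbb{Z}^n$. The cube $Q$ has side $\ell_Q$, center $x_Q$, volume $|Q|$ and parent $\hat Q$. We write $cQ$ for its concentric dilate, and $Q^*=5Q$. Put
\[
q=\frac{n}{n+\theta},\qquad M_Q(w)=\Big(\frac1{|Q^*|}\int_{Q^*}|w|^q\Big)^{1/q},\qquad M_Q=M_Q(f).
\]
For $s>0$ and $r\in\mathbb{N}$, define
\[
e_Q=|Q|\inf_{\deg P<r}M_Q\big(|f^{1/p}-P|^p\big),\qquad
d_Q=\int_{Q^*}(M_Q-2f)_+\Big(\frac{M_Q}{f}\Big)^{(s/\theta-1)_+},
\]
where $P$ ranges over polynomials. The last integrand is $0$ where $M_Q\le2f$. Elsewhere, its second factor is $1$ if $s\le\theta$, and it is $+\infty$ at the zeros of $f$ if $s>\theta$. The number $e_Q$ measures the roughness of $f$ near $Q$, and $d_Q$ measures how far $f$ falls below its local mean. Consider the condition
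\begin{equation}\label{crit}
\sum_Q(e_Q+d_Q)^\tau<\infty,\qquad \tau=\frac n{n+s},
\end{equation}
and set
\[
I_\theta(f)=\sup\{s>0:\ \text{(\ref{crit}) holds for some } r\},\qquad \sup\emptyset=0 .
\]

\begin{thm}[Main result]\label{main}
The following statements hold for every pdf $f$ and every $\theta>0$.
\begin{itemize}
\item[(a)] If $g\in\cV_\theta$, then $S^g(f)\ge I_\theta(f)$.
\item[(b)] If $g\in\cT_\theta$, then $S^g(f)=I_\theta(f)$.
\item[(c)] We have $\min\{\theta,S^\phi(f)\}\le I_\theta(f)\le S^\phi(f)$. The first inequality is an equality if $f$ vanishes on a set of positive measure, or if $f$ has finite moments of all orders.
\item[(d)] The quantity $1/I_\theta(f)$ is a non-decreasing convex function of $1/\theta$.
\end{itemize}
Suppose in addition that $\int f^{1+\eta}+\int|x|^\eta f<\infty$ for some $\eta>0$.
\begin{itemize}
\item[(e)] If $g\in\cT_\theta$, then the supremum of those $s\ge0$ for which $\inf_{h\in\cM_m^g}\mathrm{KL}(f,h)=O(m^{-s/n})$ equals $I_\theta(f)$, computed with $p=2$.
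\end{itemize}
\end{thm}

\subsection{Technical preliminaries}

Constants, including those implied by $\lesssim$, may depend on $f$, $g$, $n$ and fixed exponents. They never depend on the cubes or on the small parameter $\eps$. Two cubes \emph{touch} if their closures meet. Since $q<1$, the functional $M_Q(\cdot)^q$ is subadditive, and $M_Q(w)$ is at most the average of $|w|$ over $Q^*$. In particular $e_Q\le|Q^*|M_Q\le1$. We often use the identities
\[
n/q=n+\theta,\qquad 1/q-1=\theta/n,\qquad s\tau/n=1-\tau .
\]

\begin{lem}\label{slow}
Let $w>0$ satisfy $|\partial^\gamma w|\le C_\gamma(B\ell_Q)^{-|\gamma|}w$ on $Q^*$, for all $\gamma$. If $B$ is large enough, then $\sup_{Q^*}w\le1.1\inf_{Q^*}w$, and some polynomial $P$ of degree less than $r$ satisfies $|w^{1/p}-P|^p\lesssim B^{-r}\inf_{Q^*}w$ on $Q^*$.
\end{lem}

\begin{proof}
The first claim follows from $|\nabla\log w|\lesssim(B\ell_Q)^{-1}$. By the chain rule, $|\partial^\gamma w^{1/p}|\lesssim(B\ell_Q)^{-|\gamma|}w^{1/p}$. Take $P$ to be the Taylor polynomial of $w^{1/p}$ at $x_Q$.
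\end{proof}

Condition (\ref{crit}) allows us to approximate $f^{1/p}$ locally by polynomials that are comparable to non-negative constants.

\begin{lem}\label{flat}
Assume (\ref{crit}). There are polynomials $\pi_Q$ of degree less than $r$, and numbers $b_Q\ge d_Q$ with $\sum_Qb_Q^\tau<\infty$, that have the following properties.
\begin{itemize}
\item[(i)] $\pi_Q\ge0$ on $Q^*$, $\sup_{Q^*}\pi_Q\lesssim\inf_{Q^*}\pi_Q$, and $a_Q:=|Q|\sup_{Q^*}\pi_Q^p\lesssim1$.
\item[(ii)] If $R$ touches $Q$ and $\ell_R\in\{\ell_Q,2\ell_Q\}$, then $\sup_{Q^*}|\pi_Q-\pi_R|\lesssim(b_Q/|Q|)^{1/p}$.
\item[(iii)] For almost every $x\in3Q$,
\[
|f(x)^{1/p}-\pi_Q(x)|\lesssim\sum_{S\ni x,\ \ell_S\le\ell_Q}(b_S/|S|)^{1/p}.
\]
\end{itemize}
\end{lem}

\begin{proof}
Write $F=f^{1/p}$ and $N_Q(w)=M_Q(|w|^p)^{1/p}$. Let $P$ attain the infimum in $e_Q$, and let $H=\sup_{Q^*}|P|$. Lemma \ref{poly} gives $N_Q(P)\ge cH$. Since $N_Q(F-P)\le N_Q(F)$, we have $H^p\lesssim M_Q\le1/|Q|$.

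If $\inf_{Q^*}P\ge cH/16$, set $\pi_Q=P$. Otherwise set $\pi_Q=0$. In the second case we claim that $|Q|H^p\lesssim e_Q+d_Q$. This is clear unless $N_Q(F-P)<c'H$, where $c'$ is a small constant. If that inequality holds, then $M_Q^{1/p}=N_Q(F)\ge cH/2$. Because $|\nabla P|\lesssim H/\ell_Q$, we have $P<3cH/32$ on a subset of $Q^*$ of measure $\gtrsim|Q|$. By Chebyshev's inequality, $F<cH/8$ on half of that subset. There $f<M_Q/4$, so $d_Q\gtrsim|Q|M_Q\gtrsim|Q|H^p$, as claimed.

In both cases (i) holds, and $|Q|N_Q(F-\pi_Q)^p\lesssim e_Q+d_Q$. Let $b_Q$ be the sum of $e_R+d_R$ over the cubes $R$ described in (ii). For such $R$ we have $Q\subset R^*$. Comparing both polynomials with $F$ on $Q$, and applying Lemma \ref{poly}, gives (ii).

Since $\sum_Sb_S<\infty$, the series $\sum_{S\ni x}b_S/|S|$ converges for almost every $x$. Hence $N_S(F-\pi_S)\to0$ as $S$ shrinks to $x$. Also $N_S(F-F(x))\to0$ almost everywhere, by Lebesgue's differentiation theorem. Lemma \ref{poly} then shows that $\pi_S(x)\to F(x)$. We obtain (iii) by telescoping (ii).
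\end{proof}

Let $\Lambda$ be a finite non-empty family of dyadic cubes. Call $Q$ \emph{busy} if $3Q$ contains some $S\in\Lambda$ with $\ell_S\le\ell_Q$. The parent of a busy cube is busy, every point lies in a busy cube, and sufficiently small cubes are not busy. Hence the maximal non-busy cubes form a partition $\cP$ of $\R^n$. Let $\ell(x)$ be the side of the member of $\cP$ that contains $x$.

\begin{lem}\label{part}
For $Q,R\in\cP$ we have
\begin{equation}\label{graded}
\ell_R\le4\ell_Q+\operatorname{dist}_\infty(Q,R).
\end{equation}
The set $\{x:\ell(x)\le t\}$ has measure $\lesssim t^n\#\Lambda$. In the setting of Lemma \ref{flat}, for $0<\eps<1/2$,
\begin{equation}\label{count}
\sum_{Q\in\cP}\min\{a_Q,\eps\}\lesssim\eps\log(1/\eps)\,\#\Lambda+\eps^{1-\tau}.
\end{equation}
\end{lem}

\begin{proof}
If (\ref{graded}) failed, then $3\hat Q\subset3R$ and $\ell_{\hat Q}\le\ell_R$. As $\hat Q$ is busy, $R$ would be busy too.

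Let $\Gamma$ be the family of cubes that contain a member of $\Lambda$. For $Q\in\cP$, the busy cube $\hat Q$ touches some $R(Q)\in\Gamma$ of its own size. Each member of $\Gamma$ arises from at most $6^n$ cubes $Q$. So $\cP$ has at most $6^n\#\Lambda$ cubes of each size, which proves the second claim.

Lemma \ref{flat}(ii) gives $a_R^{1/p}\le2^{-n/p}a_{\hat R}^{1/p}+Cb_R^{1/p}$, and hence $a_R\le\frac34a_{\hat R}+Cb_R$. Along a chain $R_0\supset R_1\supset\cdots$ of consecutive generations, it follows that
\[
a_{R_k}\lesssim(3/4)^k+\sum_{i\le k}(3/4)^{k-i}b_{R_i}.
\]
The function $\min\{t,\eps\}$ is subadditive and is at most $\eps^{1-\tau}t^\tau$. Therefore
\[
\sum_k\min\{a_{R_k},\eps\}\lesssim\eps\log(1/\eps)+\eps^{1-\tau}\sum_kb_{R_k}^\tau .
\]
The constant does not depend on the length of the chain, so the bound also holds for chains that ascend indefinitely. Now $\Gamma$ is a disjoint union of at most $\#\Lambda$ chains: list $\Lambda$, and assign to each member those cubes containing it that have not yet been assigned. This proves (\ref{count}) with $\Gamma$ in place of $\cP$. Finally, $a_Q\lesssim a_{R(Q)}+b_{\hat Q}+b_Q$ for $Q\in\cP$, by Lemmas \ref{flat}(ii) and \ref{poly}.
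\end{proof}

By (\ref{graded}), members of $\cP$ whose $\frac32$-dilates meet have comparable sides. So there is a smooth partition of unity $\{\omega_Q\}_{Q\in\cP}$ with $\omega_Q\ge0$, $\operatorname{supp}\omega_Q\subset\frac32Q$ and $|\partial^\gamma\omega_Q|\lesssim\ell_Q^{-|\gamma|}$. For $0<\delta<1$, define
\[
Tw=\sum_{Q\in\cP}g_{\delta\ell_Q}\star(\omega_Qw),\qquad
\cK w(y)=\int K(y,x)w(x)\,dx,\qquad K(y,x)=\frac{\ell(x)^\theta}{(\ell(x)+|x-y|)^{n+\theta}} .
\]
Both operators are positive and bounded on $\cL_1$, uniformly in $\cP$ and $\delta$. For smooth $w$ and $y\in R\in\cP$, put
\[
[w]_k(y)=\max_{|\gamma|\le k}\ \ell_R^{|\gamma|}\sup_{\frac32R}|\partial^\gamma w| .
\]

\begin{lem}\label{dec}
Let $g\in\cV_\theta$ and $\nu=\min\{1,\theta\}/2$. If $[w]_{k+1}\in\cL_1$, then $[w-Tw]_k\lesssim\delta^\nu\,\cK[w]_{k+1}$.
\end{lem}

\begin{proof}
Suppose first that $v$ is supported in $[-\frac34,\frac34]^n$ and has $C^{k+1}$ norm at most one. For $|\gamma|\le k$,
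\[
|\partial^\gamma(v-g_\delta\star v)(z)|\lesssim\delta^\nu\langle z\rangle^{-n-\theta-|\gamma|}.
\]
For $|z|\le2\sqrt n$, this holds because $\int g(x)\min\{1,\delta|x|\}\,dx\lesssim\delta^\nu$. For larger $z$, it holds because $|\partial^\gamma g_\delta(x)|\lesssim\delta^\theta|x|^{-n-\theta-|\gamma|}$. After rescaling, the $\gamma$-th derivative of $\omega_Qw-g_{\delta\ell_Q}\star(\omega_Qw)$ at $z$ is bounded by a constant times
\[
\delta^\nu\,[w]_{k+1}(x_Q)\,\ell_Q^{n+\theta}\,(\ell_Q+|z-x_Q|)^{-n-\theta-|\gamma|}.
\]
Let $z\in\frac32R$, $y\in R$ and $x\in Q$. By (\ref{graded}), $|z-x_Q|\ge\frac34\ell_R-4\ell_Q$. Hence $\ell_Q+|z-x_Q|\gtrsim\ell_R+\ell_Q+|x-y|$. Multiply the bound by $\ell_R^{|\gamma|}$, average over $x\in Q$, and sum over $Q$. The differentiated series converges uniformly, since $\ell$ is bounded below and $[w]_{k+1}\in\cL_1$.
\end{proof}

\subsection{Proof of Theorem \ref{main}(a)}

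Assume (\ref{crit}). We must show that $S^g(f)\ge s$. Let $\eps$ be small and put $L=\log(1/\eps)$. Call a function $Z\ge0$ \emph{negligible} if $\int Z\lesssim\eps^{1-\tau}L^C$. Write $w\preceq w'$ if $w\le Cw'+Z$ almost everywhere, with $Z$ negligible. This relation is preserved by $\cK$ and by multiplication by $L$.

\emph{Step 1: the partition.} Give each cube the budget $m_Q=\max\{1,(b_Q/\eps)^\tau\}$. Let $\Lambda$ consist of the unit cube, every $Q$ with $b_Q>\eps$, and, for each such $Q$, the minimal cubes $R\subset Q^*$ that satisfy $\int_Rf^q>m_Q^{-1}\int_{Q^*}f^q$. For a given $Q$ these minimal cubes are disjoint, so there are at most $m_Q$ of them. Hence $\#\Lambda\lesssim\eps^{-\tau}$.

Let $\cP$ be the associated partition. A cube $R\subset Q^*$ that satisfies the last inequality contains a minimal such cube, whereas no member of $\cP$ contains a member of $\Lambda$. Thus, for every dyadic $Q$,
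\begin{equation}\label{equi}
\int_Rf^q\le m_Q^{-1}\int_{Q^*}f^q\qquad\text{for all }R\in\cP\text{ with }R\subset Q^*,
\end{equation}
the case $m_Q=1$ being trivial.

Let $G=\sum_{b_S\le\eps}(b_S/|S|)^{1/p}\mathbf 1_S$. By Lemma \ref{sum}, $G^p$ is negligible. If $Q\in\cP$, then no cube $S$ in the sum of Lemma \ref{flat}(iii) belongs to $\Lambda$. So $|f^{1/p}-\pi_Q|\lesssim G$ on $3Q$, and Lemma \ref{flat}(i) gives
\begin{equation}\label{comp}
a_Q/|Q|\lesssim f+G^p\quad\text{and}\quad f\lesssim a_Q/|Q|+G^p\qquad\text{on }3Q .
\end{equation}
Define
\[
u=\Big(\sum_{Q\in\cP}\omega_Q\pi_Q\Big)^p,\qquad \bar f=\sum_{R\in\cP}\Big(\frac1{|R|}\int_Rf^q\Big)^{1/q}\mathbf 1_R .
\]
Then $|f^{1/p}-u^{1/p}|\lesssim G$. Hence $D_p(f,u)\lesssim\eps^{1-\tau}$ and $f\preceq u\preceq f$. Taking means of order $q$ over $Q$ in (\ref{comp}) shows that $f\preceq\bar f\preceq f$.

On $R\in\cP$, the quantity $[u]_k$ is bounded by a constant times the largest $a_Q/|Q|$ among those $Q\in\cP$ for which $\frac32Q$ meets $\frac32R$. For these cubes, $K(y,x)\gtrsim1/|Q|$ when $y\in R$ and $x\in Q$. So (\ref{comp}) yields, for each $k$,
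\begin{equation}\label{uk}
[u]_k\lesssim\cK(f+G^p).
\end{equation}

\emph{Step 2: the leaked mass.} We claim that
\begin{equation}\label{leak}
\cK f\preceq Lf .
\end{equation}
It suffices to bound $\cK\bar f$. Let $A=\eps^{-N}$, where $N$ is a large constant. Split the integral according to whether $|x-y|\le A\ell(y)$.

If $|x-y|>A\ell(y)$, then either $|x-y|>A^{1/2}\ell(x)$ or $\ell(y)<A^{-1/2}\ell(x)$. For fixed $x$, Lemma \ref{part} shows that the integral of $K(y,x)$ over such $y$ is $\lesssim A^{-\theta/2}+A^{-n/2}\#\Lambda\lesssim\eps$. Since $\int\bar f\le1$, this part of $\cK\bar f$ is negligible.

For the other part, fix $y\in Q_0\in\cP$, and let $Q_0\subset Q_1\subset\cdots$ be the successive ancestors of $Q_0$. Suppose that $R\in\cP$ contains a point within distance $A\ell(y)$ of $y$. Let $j\ge0$ be the least index with $R\subset Q_j^*$. By (\ref{graded}), $j\lesssim L$. Also $\ell_R+|x-y|\gtrsim\ell_{Q_j}$ for $x\in R$. This follows from (\ref{graded}) if $j=0$, and from minimality otherwise. Since $\ell_R^{n+\theta}\bar f=(\int_Rf^q)^{1/q}$ on $R$, the part in question is bounded by a constant times
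\[
\sum_{j\lesssim L}\ell_{Q_j}^{-n-\theta}\sum_{R\in\cP,\ R\subset Q_j^*}\Big(\int_Rf^q\Big)^{1/q}\lesssim\sum_{j\lesssim L}t_{Q_j},\qquad t_Q:=\tfrac14M_Q\,m_Q^{-\theta/n},
\]
where we used (\ref{equi}). The right side is at most $CLf(y)+\sum_Q(t_Q-f(y))_+\mathbf 1_Q(y)$.

Where $f<t_Q$, the integrand of $d_Q$ is at least $\frac12M_Q\,m_Q^{(s-\theta)_+/n}\ge t_Q\,m_Q^{s/n}$. Hence
\[
\int_Q(t_Q-f)_+\le b_Q\,m_Q^{-s/n}\le\eps^{1-\tau}b_Q^\tau .
\]
Summation over $Q$ proves (\ref{leak}).

\emph{Step 3: a non-negative mixing density.} Fix a small $\kappa>0$, put $\delta=\eps^\kappa$, and choose an integer $k\ge1/(\kappa\nu)$. Let $U=\mathrm{Id}-T$ and $w=\sum_{i=0}^{k-1}U^iu$, so that $Tw=u-U^ku$. By Lemma \ref{dec} and (\ref{uk}),
\[
|U^iu|\lesssim\delta^{i\nu}\,\cK^{i+1}(f+G^p),\qquad 1\le i\le k .
\]
Thus $\|U^ku\|_1\lesssim\eps$. Iterating (\ref{leak}) also gives $|U^iu|\preceq\delta^{i\nu}L^{i+1}u$. For small $\eps$ we obtain $|w-u|\le u/2+Z$, with $Z$ negligible. So the negative part $w_-$ is negligible, and $w_+\preceq f$.

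Let $\cP'=\{Q\in\cP:a_Q>\eps\}$. By (\ref{count}), $\#\cP'\lesssim\eps^{-\tau}L$. By (\ref{comp}) and (\ref{count}), the sum of $\omega_Qw_+$ over $\cP\setminus\cP'$ is negligible. Therefore
\[
h_0=\sum_{Q\in\cP'}g_{\delta\ell_Q}\star(\omega_Qw_+)\qquad\text{satisfies}\qquad\|u-h_0\|_1\lesssim\eps^{1-\tau}L^C .
\]

\emph{Step 4: discretization.} For $Q\in\cP'$, cover $\frac32Q$ by $O(\delta^{-2n})$ disjoint cubes of side $\delta^2\ell_Q$. On each of them, use Lemma \ref{tch} to replace the measure $\omega_Qw_+\,dx$ by a positive measure with $O(1)$ atoms and the same moments of degree less than $k$. We have $\|\partial^\gamma g_\sigma\|_1\lesssim\sigma^{-|\gamma|}$. Taylor's formula in the location parameter thus shows that $h_0$ changes by $O(\delta^k\int w_+)=O(\eps)$ in $\cL_1$.

The resulting function $h_1$ is a non-negative combination of $O(\eps^{-\tau-2n\kappa}L)$ components, and $D_p(f,h_1)\lesssim\eps^{1-\tau}L^C$. The mixture $h=h_1/\int h_1$ obeys the same bound, because
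\[
D_p(h_1,h)^{1/p}=\big|\,\|h_1^{1/p}\|_p-1\big|\le D_p(f,h_1)^{1/p}.
\]
The classes $\cM_m^g$ are nested, so $S^g(f)\ge n(1-\tau)/(\tau+2n\kappa)$. Letting $\kappa\to0$ gives $S^g(f)\ge s$. \qed

\subsection{Proof of Theorem \ref{main}(b)}

For $j\ge1$, define
\[
X_j(Q)=\{y\in Q^*:f(y)<2^{-j}M_Q\},\qquad \xi_j(Q)=2^{-j}M_Q\,|X_j(Q)|\le2^{-j}.
\]
Splitting $X_1(Q)$ according to the size of $f$, we find that
\begin{equation}\label{dxi}
d_Q\le2\xi_1(Q)\quad\text{if }s\le\theta,\qquad d_Q\lesssim\sum_{j\ge1}2^{js/\theta}\xi_j(Q)\quad\text{if }s>\theta .
\end{equation}
Since $\tau<1$, the next lemma, with $\theta'=\theta$, shows that (\ref{crit}) holds for every positive $s<S^g(f)$. Together with part (a), this proves part (b). The case $\theta'>\theta$ is needed later. In that case too, $M_Q$, $e_Q$ and $\xi_j$ are computed with $\theta$.

\begin{lem}\label{inv}
Let $g\in\cT_{\theta'}$, where $\theta'\ge\theta$, and let $0<s<S^g(f)$. Then $\sum_Qe_Q^\tau<\infty$ for some $r$, and $\sum_Q\xi_1(Q)^\tau<\infty$. If $\theta'=\theta$, then also $\sum_j\sum_Q(2^{js/\theta}\xi_j(Q))^\tau<\infty$.
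\end{lem}

\begin{proof}
Choose $s_0\in(s,S^g(f))$, put $\tau_0=n/(n+s_0)$, and fix $\tau_1\in(\tau_0,\tau)$. Choose $\zeta\in[q,1)$ with $\tau_0+1/\zeta-1\le\tau_1$. For small $\eps$, let $L=\log(1/\eps)$ and $B=\eps^{-\kappa}$, where $\kappa>0$ is so small that
\begin{equation}\label{kap}
\eps^{-\tau_0}(B^nL)^{1+1/(1-q)}\lesssim\eps^{-\tau_1}.
\end{equation}
Take $r\ge2/\kappa$.

There is a mixture $h=\sum_ih_i$, with $m=\lceil\eps^{-\tau_0}\rceil$ terms $h_i=c_ig_{\sigma_i}(\cdot-\mu_i)$, such that $z=|f^{1/p}-h^{1/p}|^p$ has integral $\lesssim\eps^{1-\tau_0}$. Put
\[
z_Q=|Q|\Big(\frac1{|Q^*|}\int_{Q^*}z^\zeta\Big)^{1/\zeta}\ge|Q|M_Q(z).
\]
By Lemma \ref{weak},
\begin{equation}\label{zq}
\#\{Q:z_Q>t\}\lesssim\eps^{1-\tau_0}/t\qquad(t>0).
\end{equation}

\emph{Step 1: three kinds of component.} Let $N$ be a large constant. Call the $i$-th component \emph{broad} at $Q$ if $\sigma_i+|\mu_i-x_Q|\ge B\ell_Q$. Call it \emph{narrow} if it is not broad and $\sigma_i<\eps^N\ell_Q$. Otherwise call it \emph{active}. Write $h=h^{\rm b}+h^{\rm n}+h^{\rm a}$ accordingly, and let $k_Q$ be the number of active components. A component is active at $O(B^n)$ cubes in each of $O(L)$ generations, so
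\begin{equation}\label{kq}
\sum_Qk_Q\lesssim\eps^{-\tau_0}B^nL .
\end{equation}

Let $H=\inf_{Q^*}h\le1/|Q|$. Since $|\partial^\gamma g|\lesssim\langle x\rangle^{-|\gamma|}g$, Lemma \ref{slow} applies to $h^{\rm b}$, unless $h^{\rm b}=0$. In either case there is a polynomial $P$ of degree less than $r$ with
\begin{equation}\label{broad}
h^{\rm b}\le1.1H\quad\text{and}\quad|(h^{\rm b})^{1/p}-P|^p\lesssim\eps^2/|Q|\qquad\text{on }Q^* .
\end{equation}
The bound $h_i(x)\lesssim\sigma_i^{\theta/2}|x-\mu_i|^{-n-\theta/2}$ gives $|Q|M_Q(h_i)\lesssim(\sigma_i/\ell_Q)^{\theta/2}$. Hence, for large $N$,
\begin{equation}\label{narrow}
|Q|M_Q(h^{\rm n})\lesssim m^{1/q}\eps^{N\theta/2}\lesssim\eps^2 .
\end{equation}
If $\theta'=\theta$, then $h_i(x)$ is comparable to $c_i\sigma_i^\theta(\sigma_i+|x-\mu_i|)^{-n-\theta}$. With sums over the active components, it follows that
\[
H\gtrsim(B\ell_Q)^{-n-\theta}\sum_ic_i\sigma_i^\theta,\qquad\int_{Q^*}(h^{\rm a})^q\lesssim L\sum_i(c_i\sigma_i^\theta)^q .
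\]
H\"older's inequality now gives a Harnack inequality for mixtures:
\begin{equation}\label{harn}
M_Q(h^{\rm a})^q\lesssim B^nL\,k_Q^{1-q}H^q .
\end{equation}

\emph{Step 2: the terms $e_Q$.} If $k_Q=0$, then $|f^{1/p}-P|^p\lesssim z+h^{\rm n}+\eps^2/|Q|$ on $Q^*$, so $e_Q\lesssim z_Q+\eps^2$. By (\ref{zq}) and (\ref{kq}), $\#\{Q:e_Q>\eps\}\lesssim\eps^{-\tau_1}$ for all small $\eps$. Since $e_Q\le1$ and $\tau>\tau_1$, we get $\sum_Qe_Q^\tau<\infty$.

\emph{Step 3: the terms $\xi_j(Q)$.} Put $J=2^{jn/\theta}$. We claim that
\begin{equation}\label{xicount}
\#\{Q:\xi_j(Q)>\eps J\}\lesssim J^{-1}\eps^{-\tau_1}
\end{equation}
for $j=1$, and uniformly in $j$ if $\theta'=\theta$. We may assume that $\eps J<1$. Let $c$ be a small constant. By (\ref{zq}) and the choice of $\zeta$, the number of cubes with $z_Q>c(\eps J)^{1/\zeta}$ obeys (\ref{xicount}).

Consider any other cube with $\xi_j(Q)>\eps J$. Put $t=2^{-j}M_Q$, so that $\eps J\lesssim|Q|t\le1$. We must have $H\le1.1t$. Otherwise $z\gtrsim t$ on $X_j(Q)$, and then
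\[
z_Q^\zeta\gtrsim(|Q|t)^{\zeta-1}\xi_j(Q)>\eps J,
\]
which is false if $c$ is small. Next, $f\le1.1h+Cz$. By (\ref{broad}) and the subadditivity of $M_Q(\cdot)^q$,
\[
M_Q\le1.3H+C\big(M_Q(h^{\rm a})+M_Q(h^{\rm n})+M_Q(z)\big).
\]
By (\ref{narrow}), the last two means are $\lesssim(\eps+c)t$. For small $\eps$ and $c$, we get $M_Q\le1.5t+CM_Q(h^{\rm a})$. As $t\le M_Q/2$, this yields
\[
2^jt=M_Q\lesssim M_Q(h^{\rm a}).
\]
In particular $k_Q\ge1$, and (\ref{kq}) settles the case $j=1$. If $\theta'=\theta$, then (\ref{harn}) gives $2^{jq}\lesssim B^nL\,k_Q^{1-q}$. That is, $k_Q\gtrsim J(B^nL)^{-1/(1-q)}$. Now (\ref{kq}) and (\ref{kap}) prove (\ref{xicount}).

By monotonicity, (\ref{xicount}) extends from small $\eps$ to all $\eps\le1$. Since $\xi_j(Q)/J\le2^{-j}$, summing over dyadic values of $\eps$ gives
\[
\sum_Q\big(2^{js/\theta}\xi_j(Q)\big)^\tau=J\sum_Q\big(\xi_j(Q)/J\big)^\tau\lesssim2^{-j(\tau-\tau_1)}.
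\]
The remaining assertions follow.
\end{proof}

\subsection{Proof of Theorem \ref{main}(c)}\label{sc}

Since $\phi\in\cV_\theta$, part (a) gives $I_\theta(f)\le S^\phi(f)$.

For the lower bound, we begin with a general observation. Let $\rho\ge0$ be Lipschitz. Suppose that, where $\rho>0$, the pdf $f$ is positive and satisfies $|\partial^\gamma f|\le C_\gamma\rho^{-|\gamma|}f$. Call $Q$ \emph{regular} if $\ell_Q\le c\rho(x_Q)$, for a small constant $c$. On a regular cube, Lemma \ref{slow} gives $d_Q=0$ and $e_Q\lesssim(\ell_Q/\rho(x_Q))^r|Q|\inf_Qf$. Summing over generations, for $r>s$,
\begin{equation}\label{reg}
\sum_{Q\text{ regular}}(e_Q+d_Q)^\tau\lesssim\int_{\rho>0} f^\tau\rho^{-s\tau}.
\end{equation}

Apply this to $\phi$, with $\rho(x)=1/\langle x\rangle$ and $s=\theta$, so that $\tau=q$. If $Q$ is not regular, then $\rho\lesssim\ell_Q$ on $Q^*$, and
\[
(e_Q+d_Q)^q\lesssim(|Q|M_Q)^q\lesssim\ell_Q^{-\theta q}\int_{Q^*}\phi^q .
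\]
These cubes therefore also contribute $\lesssim\int\phi^q\rho^{-\theta q}<\infty$. Hence $I_\theta(\phi)\ge\theta$ for every $\theta$.

Now let $f$ be arbitrary and let $0<s<\min\{\theta,S^\phi(f)\}$. For $g\in\cT_{\theta'}$, part (a) and Lemma \ref{subst} give $1/S^g(f)\le1/S^\phi(f)+1/\theta'$. So $S^g(f)>s$ for some $\theta'\ge\theta$. Lemma \ref{inv} and (\ref{dxi}) then yield (\ref{crit}). This proves the lower bound.

Finally, suppose that (\ref{crit}) holds for some $s>\theta$, and put $\beta=s/\theta-1$. For $Q=[0,\ell)^n$ with $\ell$ large, we have $M_Q\gtrsim\ell^{-n-\theta}$ and $d_Q\lesssim1$. Splitting at $f=M_Q/4$ gives
\[
\int_{Q^*}f^{-\beta}\le|Q^*|(4/M_Q)^\beta+2d_QM_Q^{-1-\beta}\lesssim\ell^C .
\]
Thus $f^{-\beta}$ is locally integrable, and $f>0$ almost everywhere. By Jensen's inequality, $f$ gives mass $\gtrsim\ell^{-C'}$ to the cube $[\ell,2\ell)^n\subset Q^*$. So some moment of $f$ is infinite. In the two cases named in part (c) we therefore have $I_\theta(f)\le\theta$, and equality follows. \qed

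\subsection{Proof of Theorem \ref{main}(d)}

Monotonicity follows from parts (a) and (b), because $\cT_{\theta'}\subset\cV_\theta$ for $\theta'\ge\theta$.

For convexity, let $\theta_0>\theta_1$ and $0<s_i<I_{\theta_i}(f)$, for $i=0,1$. Given positive $\beta_0,\beta_1$ with sum one, define
\[
\frac1\theta=\frac{\beta_0}{\theta_0}+\frac{\beta_1}{\theta_1},\qquad\frac1s=\frac{\beta_0}{s_0}+\frac{\beta_1}{s_1}.
\]
It suffices to prove (\ref{crit}) for $(\theta,s)$. Let $q_i$, $\tau_i$, $M_{Q,i}$ and $d_{Q,i}$ be the quantities associated with $(\theta_i,s_i)$. The proof of part (b) gives $\sum_Qd_{Q,i}^{\tau_i}<\infty$.

The numbers $s,s_0,s_1$ are all less than $I_{\theta_0}(f)$. So Lemma \ref{inv}, with $\theta'=\theta_0$, shows that $\sum_Qe_Q^\tau<\infty$ for some $r$, and that $\xi_1(Q)$ is summable to each of the powers $\tau,\tau_0,\tau_1$. If $s\le\theta$, we are done by (\ref{dxi}).

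If $s>\theta$, then $s_i>\theta_i$ for some $i$, and hence $f>0$ almost everywhere. The weights $\beta_i(1+n/\theta_i)/(1+n/\theta)$ sum to one, and the corresponding average of $q_0$ and $q_1$ is $q$. H\"older's inequality with these weights gives
\[
M_Q^{1/\theta}\le M_{Q,0}^{\beta_0/\theta_0}M_{Q,1}^{\beta_1/\theta_1}.
\]
Put $w_i=\beta_is/s_i$, so that $w_0+w_1=1$ and $w_0/\tau_0+w_1/\tau_1=1/\tau$. By H\"older's inequality again,
\[
d_Q\le\int_{X_1(Q)}f\,(M_Q/f)^{s/\theta}\le y_{Q,0}^{w_0}\,y_{Q,1}^{w_1},\qquad y_{Q,i}:=\int_{X_1(Q)}f\,(M_{Q,i}/f)^{s_i/\theta_i}.
\]
Splitting at $f=M_{Q,i}/4$ shows that $y_{Q,i}\lesssim d_{Q,i}+\xi_1(Q)$. Thus $\sum_Qy_{Q,i}^{\tau_i}<\infty$. H\"older's inequality for series now gives $\sum_Qd_Q^\tau<\infty$. \qed

\subsection{Proof of Theorem \ref{main}(e)}

Since $\mathrm{KL}\ge D_2$, the order in divergence is at most $S^g(f)$. For the converse, the Cauchy--Schwarz inequality and the lower bound on $g$ give $\int f(f/g)^\kappa<\infty$ for some $\kappa>0$.

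Let $h\in\cM_m^g$ satisfy $D_2(f,h)\le\eps$, with $\eps$ small. Then $\tilde h=(1-\eps)h+\eps g$ belongs to $\cM_{m+1}^g$, and $D_2(f,\tilde h)\lesssim\eps$. For $A\ge3$,
\[
t\log t-t+1\lesssim(\sqrt t-1)^2\log A+A^{-\kappa/2}t^{1+\kappa}\qquad(t\ge0).
\]
The first term covers $t\le A$, and the second covers $t>A$. Put $t=f/\tilde h$ and integrate against $\tilde h$, to obtain
\[
\mathrm{KL}(f,\tilde h)\lesssim\eps\log A+A^{-\kappa/2}\eps^{-\kappa}.
\]
With $A=\eps^{-2-2/\kappa}$, this is $O(\eps\log(1/\eps))$. So the two orders agree, and part (b) completes the proof. \qed

\section{Comments and discussion}\label{s3}

\subsection{Relationship to Theorems \ref{t1}--\ref{t3}}

Theorem \ref{main}(b) is a quantitative form of Theorem \ref{t1} for kernels in $\cT_\theta$. Unlike Theorem \ref{t2}, it covers all degrees of smoothness and includes a converse. It also shows that all kernels in $\cT_\theta$ give the same order for every approximand. For example, adding a fixed skewness to a $t$ kernel never changes the order.

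For $r>s$, the series $\sum_Qe_Q^\tau$ is a discrete form of the Besov seminorm of $f^{1/p}$ in $B^{s/p}_{p\tau,p\tau}$ (cf. \cite{DeV}). We have not used this fact, but it shows that $e_Q$ corresponds to the hypothesis of Theorem \ref{t3}. The term $d_Q$ is what non-negative weights add. For $s>\theta$, it multiplies a positive power mean of $f$ by the integral of a negative power, as in Muckenhoupt's condition \cite{Muck}.

The meaning of $d_Q$ can be read from (\ref{harn}) and from the proof of (\ref{leak}). To hold the leakage into $Q$ below the level $t$, about $(M_Q/t)^{n/\theta}$ components are necessary and sufficient.

\subsection{Some exact orders}

Let $g\in\cT_\theta$. The following orders hold in $\cL_1$, in squared Hellinger distance and in Kullback--Leibler divergence:
\[
\begin{array}{l|c}
\text{approximand } f & S^g(f)\\\hline
\phi & \theta\\
f\in\cT_\eta,\ \eta>\theta & \theta\eta/(\eta-\theta)\\
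f\in\cT_\eta,\ \eta\le\theta & \infty\\
C|x|^a\langle x\rangle^{-a-n-\theta},\ a>0 & \theta(1+n/a)
\end{array}
\]
The first row follows from part (c), since $S^\phi(\phi)=\infty$. For the third row, $g\in\cV_\eta$, so $S^g(f)\ge I_\eta(f)=S^f(f)=\infty$.

For the other two rows, use (\ref{reg}) with $\rho=\langle x\rangle$ and $\rho=|x|$, respectively. Its right side is finite for every $s$. Each generation has $O(1)$ cubes that are not regular, and they lie within distance $O(\ell_Q)$ of the origin. For these cubes and $s>\theta$, we use
\[
e_Q\le|Q|M_Q,\qquad d_Q\le M_Q^{s/\theta}\int_{Q^*}f^{1-s/\theta}.
\]
In the second row, $\ell_Q\gtrsim1$ and $M_Q\lesssim\ell_Q^{-n-\theta}$. Hence $e_Q\lesssim\ell_Q^{-\theta}$ and $d_Q\lesssim\ell_Q^{(\eta-\theta)s/\theta-\eta}$. The last bound is attained, up to a constant, by the large cubes $[0,\ell)^n$. So the series converges exactly when $s<\theta\eta/(\eta-\theta)$.

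In the fourth row, $d_Q=\infty$ for the unit cube if $s\ge\theta(1+n/a)$. For smaller $s>\theta$, we have $e_Q+d_Q\lesssim\ell_Q^{n+a}$ when $\ell_Q\le1$, and $e_Q+d_Q\lesssim\ell_Q^{-\theta}(\log2\ell_Q)^C$ when $\ell_Q>1$. So the series converges.

Thus one isolated zero of a real-analytic pdf suffices to make the order finite, even if its tails match those of the kernel.

\subsection{Estimation and scope}

For a sample of size $N$, risk bounds for penalized estimators are commonly stated through an index of resolvability \cite{BC}. Up to logarithmic factors, it takes the form
\[
\min_m\Big\{\inf_{h\in\cM_m^g}\mathrm{KL}(f,h)+m/N\Big\}.
\]
This quantity is $O(N^{-s/(s+n)})$ if and only if the inner infimum is $O(m^{-s/n})$. Part (e) therefore determines its order. For normal data and a $t$ kernel with $\theta$ degrees of freedom, the critical exponent of $N^{-1}$ is $\theta/(\theta+n)$.

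Theorem \ref{main} identifies the power of $m$. It does not determine logarithmic factors, or whether the supremum that defines $S^g(f)$ is attained. As in \cite{NNCM}, the scales are scalars. If $n>1$ and each component has its own scale matrix, part (a) remains valid, but we do not claim the converse.

\appendix

\section{Technical results}

\begin{lem}\label{poly}
Fix $\beta>0$ and $r\in\mathbb{N}$. For polynomials $P$ of degree less than $r$, the quantities $(|Q|^{-1}\int_Q|P|^\beta)^{1/\beta}$, $\sup_Q|P|$ and $\sup_{9Q}(|P|+\ell_Q|\nabla P|)$ are comparable, uniformly in $Q$.
\end{lem}

\begin{lem}\label{weak}
Let $0<\zeta<1$, $t>0$ and $0\le z\in\cL_1$. The number of dyadic cubes with $|Q|\,(|Q^*|^{-1}\int_{Q^*}z^\zeta)^{1/\zeta}>t$ is $\lesssim\|z\|_1/t$.
\end{lem}

\begin{proof}
Discarding the points where $z\le t/(2|Q|)$ shows that such a cube satisfies
\[
1\lesssim t^{-\zeta}|Q|^{\zeta-1}\int_{Q^*}z^\zeta\,\mathbf 1_{\{|Q|>t/(2z)\}}.
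\]
Sum over $Q$. At each point, the relevant values of $|Q|^{\zeta-1}$ add up to $O((t/z)^{\zeta-1})$.
\end{proof}

\begin{lem}\label{sum}
If $\tau<1$ and $\sum_Sb_S^\tau<\infty$, then $\big\|\sum_{b_S\le\eps}(b_S/|S|)^{1/p}\mathbf 1_S\big\|_p^p\lesssim\eps^{1-\tau}$.
\end{lem}

\begin{proof}
For a finite family $\Gamma$ of dyadic cubes, $\sum_\Gamma|S|^{-1/p}\mathbf 1_S$ is pointwise comparable to its largest term. So its $\cL_p$ norm is $\lesssim(\#\Gamma)^{1/p}$. There are $O((2^{-i}\eps)^{-\tau})$ cubes with $2^{-i-1}\eps<b_S\le2^{-i}\eps$, and they contribute $O((2^{-i}\eps)^{(1-\tau)/p})$ to the norm. Sum over $i\ge0$.
\end{proof}

\begin{lem}\label{tch}
For every finite positive measure on a compact subset of $\R^n$, there is a positive measure on that set with at most $\binom{n+k}{n}$ atoms, and no other mass, that has the same moments of degree at most $k$.
\end{lem}

\begin{lem}\label{subst}
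For any pdfs $f$, $g$ and $g'$, we have $1/S^g(f)\le1/S^{g'}(f)+1/S^g(g')$.
\end{lem}

\begin{proof}
Let $h\in\cM_m^{g'}$ and $v\in\cM_k^g$. Replacing $g'$ by $v$ in each component of $h$ gives some $\tilde h\in\cM_{mk}^g$. The functional $D_p$ is jointly convex and is invariant under a common change of location and scale. So $D_p(h,\tilde h)\le D_p(g',v)$. If $0<s_1<S^{g'}(f)$ and $0<s_2<S^g(g')$, error $O(\eps)$ is thus achieved with $O(\eps^{-n/s_1-n/s_2})$ components.
\end{proof}

\section{Sources of results}

Lemma \ref{poly} is the equivalence of quasi-norms on a finite-dimensional space. Lemmas \ref{weak} and \ref{sum} are standard estimates in nonlinear approximation (cf. \cite{DJP,DeV}). Lemma \ref{tch} is Tchakaloff's theorem; see \cite{BT}.

Adaptive dyadic partitions go back to \cite{BS}, and the counting along chains in Lemma \ref{part} is in the spirit of \cite{CDPX}. Local budgets of components are used in \cite{HR}. The exponent $n/(n+\theta)$ is familiar from optimal quantization \cite{GL}. Step 3 of the proof of part (a) is a variable-scale version of the iterated bias correction in \cite{KRV}, and Step 4 follows the local moment matching of \cite{GV}. The passage from Hellinger distance to divergence is a form of the inequality of Wong and Shen \cite{WS}.

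\begin{thebibliography}{99}\small

\bibitem{AC} A. Azzalini and A. Capitanio. Distributions generated by perturbation of symmetry with emphasis on a multivariate skew $t$-distribution. \emph{J. R. Stat. Soc. B}, 65, 2003.

\bibitem{Bach} A. Bacharoglou. Approximation of probability distributions by convex mixtures of Gaussian measures. \emph{Proc. Amer. Math. Soc.}, 138, 2010.

\bibitem{BC} A. R. Barron and T. M. Cover. Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory}, 37, 1991.

\bibitem{BT} C. Bayer and J. Teichmann. The proof of Tchakaloff's theorem. \emph{Proc. Amer. Math. Soc.}, 134, 2006.

\bibitem{BS} M. Sh. Birman and M. Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sb.}, 73, 1967.

\bibitem{CDPX} A. Cohen, R. DeVore, P. Petrushev and H. Xu. Nonlinear approximation and the space $BV(\R^2)$. \emph{Amer. J. Math.}, 121, 1999.

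\bibitem{Dar} D. Darrow. Sharp Gaussian approximation on the line. arXiv:2612.31705, 2026.

\bibitem{DeV} R. DeVore. Nonlinear approximation. \emph{Acta Numer.}, 7, 1998.

\bibitem{DJP} R. DeVore, B. Jawerth and V. Popov. Compression of wavelet decompositions. \emph{Amer. J. Math.}, 114, 1992.

\bibitem{GV} S. Ghosal and A. van der Vaart. Posterior convergence rates of Dirichlet mixtures at smooth densities. \emph{Ann. Statist.}, 35, 2007.

\bibitem{GL} S. Graf and H. Luschgy. \emph{Foundations of Quantization for Probability Distributions}. Springer, 2000.

\bibitem{HL} K. Hamm and J. Ledford. Regular families of kernels for nonlinear approximation. arXiv:1606.06676, 2016.

\bibitem{HR} T. Hangelbroek and A. Ron. Nonlinear approximation using Gaussian kernels. \emph{J. Funct. Anal.}, 259, 2010.

\bibitem{KRV} W. Kruijer, J. Rousseau and A. van der Vaart. Adaptive Bayesian density estimation with location-scale mixtures. \emph{Electron. J. Stat.}, 4, 2010.

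\bibitem{MWY} Y. Ma, Y. Wu and P. Yang. On the best approximation by finite Gaussian mixtures. arXiv:2404.08913, 2024.

\bibitem{Muck} B. Muckenhoupt. Weighted norm inequalities for the Hardy maximal function. \emph{Trans. Amer. Math. Soc.}, 165, 1972.

\bibitem{NKL} H. D. Nguyen. Characterisations of Kullback--Leibler approximation by finite Gaussian mixtures. arXiv:2604.10899, 2026.

\bibitem{NNWG} H. D. Nguyen, T. T. Nguyen, J. Westerhout and X. Guo. Approximation rates for finite mixtures of location-scale models and fast least-squares estimators. arXiv:2508.10612, 2025.

\bibitem{NCNM} T. T. Nguyen, F. Chamroukhi, H. D. Nguyen and G. J. McLachlan. Approximation of probability density functions via location-scale finite mixtures in Lebesgue spaces. \emph{Comm. Statist. Theory Methods}, 52, 2023.

\bibitem{NNCM} T. T. Nguyen, H. D. Nguyen, F. Chamroukhi and G. J. McLachlan. Approximation by finite mixtures of continuous density functions that vanish at infinity. \emph{Cogent Math. Stat.}, 7, 2020. arXiv:1903.00147.

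\bibitem{PM} D. Peel and G. J. McLachlan. Robust mixture modelling using the $t$ distribution. \emph{Stat. Comput.}, 10, 2000.

\bibitem{STG} W. Shen, S. T. Tokdar and S. Ghosal. Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. \emph{Biometrika}, 100, 2013.

\bibitem{WS} W. H. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.}, 23, 1995.

\bibitem{ZM} A. J. Zeevi and R. Meir. Density estimation through convex combinations of densities: approximation and estimation bounds. \emph{Neural Networks}, 10, 1997.

\end{thebibliography}
\end{document}
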